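\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mac}{\ensuremath{\mathbf{MAC}}}
\newcommand{\ac}{\ensuremath{\mathbf{AC}}}
\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[2]{(#1\mid#2)}
\newcommand{\val}{\mathrm{val}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\lo}{\mathtt{less}}
\newcommand{\hi}{\mathtt{more}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\coNEXP}{\textsf{coNEXP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NTIME}{\textsf{NTIME}}

\title{Beyond equations in the aleatoric calculi: lower bounds for estimates and for rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beyond Equations in the Aleatoric Calculi}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the equational approach of French, Gozzard and Reynolds to
aleatoric reasoning can be extended. Over their probability models,
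equivalence of modal aleatoric formulae is \PSPACE-complete. We show that
estimating the supremum of a formula's expectation is \NEXP-complete, even with
one agent and a promise that the supremum is either $1$ or exponentially small.
Hence no sound and complete proof system for inequalities between formulae is
polynomially bounded. We also give formulae that can be made likely, but only by
triply exponentially small probabilities, and show that this is the worst case
for any fixed accuracy. Finally, we show that admissibility of rules is
undecidable in the non-modal calculus.
\end{abstract}

\section{Introduction}

This paper gives lower bounds for reasoning in the modal aleatoric calculus,
\mac, of French, Gozzard and Reynolds \cite{fgr}. A formula of \mac\ describes a
sampling protocol, and its meaning is the chance that the protocol succeeds. In
\cite{fgr} the calculus is shown to generalise the modal logic $K$, and the
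equations of its non-modal fragment, \ac, are completely axiomatised. An agent
needs more than equations. It will want to know how likely a formula can be, and
whether one formula is always at most as likely as another. It is natural to hope
that these questions cost no more than $K$ does, at least if a rough answer is
acceptable.

We show that they are much harder. Let $\val(\alpha)$ be the supremum of the
expectation of $\alpha$ over all pointed probability models. Our main result is
that distinguishing $\val(\alpha)=1$ from $\val(\alpha)\le 2^{-k}$ is
\NEXP-complete (Theorems~\ref{thm:hard} and~\ref{thm:upper}). The lower bound needs
one agent in the unconstrained models of \cite{fgr}, or two agents if beliefs must
come from partitions and a common prior. It gives an unconditional lower bound on
the length of proofs in every sound and complete system for inequalities
(Corollary~\ref{cor:proofs}). The same construction gives formulae of size $O(n)$
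and value $1$ whose expectation exceeds $3/4$ only in models containing a positive
probability below $2^{-2^{2^n}}$ (Theorem~\ref{thm:tiny}).

The difficulty comes from combining estimation with conditioning. Exact
equivalence is in \PSPACE, and so is estimation when the only modalities are
expectation and necessity (Theorem~\ref{thm:pspace}).

We then turn to the completeness theorem for \ac, and show that it has no
effective extension from equations to admissible rules (Theorem~\ref{thm:adm}).

\section{Related Work}

Aleatoric logic has since been given a fixed point operator \cite{coins} and a
further equational proof system \cite{chance}. The closest work on complexity is
French and Smoker's aleatoric description logic \cite{adl}. They give polynomial
time model checking, and a \PSPACE\ bound for the consistency of knowledge bases
under an acyclicity condition that limits the sharing of concepts between axioms.
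Our formulae share variables freely. The best earlier lower bound that we know for
\mac\ is the \PSPACE-hardness it inherits from $K$ \cite{ladner}.

More is known about two-valued logics in which comparisons are part of the syntax.
Linear comparisons can be added to multi-agent epistemic logic within \PSPACE\
\cite{fh}. Multiplicative comparisons lead to the existential theory of the reals
\cite{iimm}, and summation operators to its succinct version \cite{zbl}. The
language of \mac\ has no comparison operator, and our lower bound survives almost
any additive error. Kiefer \cite{kiefer} found a similar contrast for labelled
Markov chains, where equivalence is tractable but distance is hard to approximate.

Our construction reads small probabilities by their orders of magnitude, as in
Spohn's ranking functions \cite{spohn}. Compressing exponentially many steps into a
shallow recursion is due to Savitch \cite{savitch}, and Fischer and Rabin \cite{fr}
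used such a compression to show that the theory of real addition is hard. The new
step is to make a single expectation of \mac\ enforce all the inequalities of such
a recursion.

Decidable logics with undecidable admissibility were found by Chagrov
\cite{chagrov} and by Wolter and Zakharyaschev \cite{wz}. Our proof for \ac\ uses
Denef's treatment of the Pell equation over polynomial rings \cite{denef}, together
with the Bernstein expansions used in coin simulation \cite{mp}.

\section{Syntax and Semantics}

We recall the definitions of \cite{fgr}. None of our results depends on the modal
axioms proposed there.

\subsection{Syntax}
For variables $x$ and agents $i$, the formulae of \mac\ are
$$\alpha::=x\ |\ \top\ |\ \bot\ |\ \ite{\alpha}{\alpha}{\alpha}\ |\ \cond{\alpha}{\alpha}_i .$$
We call $\cond{\alpha}{\beta}_i$ a \emph{conditional}. The formulae of \ac\ are
those without conditionals. The size $|\alpha|$ is the number of nodes in the syntax
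tree. We use the abbreviations
$$\alpha\land\beta=\ite{\alpha}{\beta}{\bot},\qquad
\alpha\lor\beta=\ite{\alpha}{\top}{\beta},\qquad
\lnot\alpha=\ite{\alpha}{\bot}{\top},$$
as well as $E_i\alpha=\cond{\alpha}{\top}_i$ and
$\Box_i\alpha=\cond{\bot}{\lnot\alpha}_i$. None of them duplicates an argument. We
omit $i$ when there is one agent.

\subsection{Semantics}
A \emph{probability model} $P=(W,\pi,f)$ gives each variable $x$ a probability
$f_w(x)$ at each world $w\in W$. It gives each agent a distribution $\pi_i(w,\cdot)$
on $W$, which may be identically zero. The worlds of positive weight are the
\emph{successors} of $w$. Put $E^i_w(\alpha)=\sum_v\pi_i(w,v)P_v(\alpha)$. Then
$P_w(\top)=1$, $P_w(\bot)=0$, $P_w(x)=f_w(x)$, and
\begin{align*}
P_w(\ite{\alpha}{\beta}{\gamma})&=P_w(\alpha)P_w(\beta)+(1-P_w(\alpha))P_w(\gamma),\\
P_w(\cond{\alpha}{\beta}_i)&=E^i_w(\alpha\land\beta)/E^i_w(\beta),
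\end{align*}
where the quotient is taken to be $1$ if $E^i_w(\beta)=0$. Thus a conjunction is a
product, and a disjunction lies between the maximum and the sum of its disjuncts.

We write $\alpha\cong\beta$ if $P_w(\alpha)=P_w(\beta)$ in every pointed model, and
$\alpha\preceq\beta$ if $P_w(\alpha)\le P_w(\beta)$ in every pointed model. A
\emph{common prior model} is a finite model with a strictly positive distribution on
$W$ and a partition for each agent, such that $\pi_i(w,\cdot)$ is that distribution
conditioned on agent $i$'s cell of $w$. Logarithms are to base $2$.

\begin{definition}
The \emph{value} of $\alpha$ is $\val(\alpha)=\sup_{P,w}P_w(\alpha)$. In the
\emph{estimation problem} we are given $\alpha$ and rationals $0\le\rho<\rho'\le1$ in
binary. We must accept if $\val(\alpha)\ge\rho'$ and reject if $\val(\alpha)\le\rho$.
\end{definition}

\subsection{Example}
Suppose that $w$ has two equally weighted successors. At the first, $b$ has
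probability $1$ and $x$ has probability $10^{-102}$. At the second, $b$ has
probability $0$ and $y$ has probability $10^{-100}$. Then $\cond{b}{\ite{b}{x}{y}}$
has expectation $1/101$ at $w$. Exchanging the two exponents changes this to
$100/101$, although no probability has moved by more than $10^{-100}$. So conditioning
compares exponents, while conjunction adds them. We will use these exponents as the
registers of a long computation.

\section{Lower bounds for estimates}

We first define systems of linear inequalities on a binary tree, and show that they
can simulate exponential time. We then translate them into \mac.

\subsection{Tree systems}

Let $R$ be a finite set of unknowns. A \emph{form} is a sum of members of $R$, with
repetitions allowed, so that coefficients are written in unary. The empty sum is $0$.

\begin{definition}
A \emph{tree system} $\Sigma$ consists of the following, where $g,h$ range over forms
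and $x$ over $R$:
\begin{itemize}
\item a set of \emph{root inequalities} $g>h$;
\item nonempty lists $\Lambda_1,\dots,\Lambda_m$ of \emph{leaf inequalities} $g>h$;
\item for each side $i\in\{0,1\}$, a nonempty set of \emph{links}, each of which is
an \emph{upper link} $x'+h>g$ or a \emph{lower link} $g>x'+h$.
\end{itemize}
A \emph{solution of height $n$} assigns a non-negative real to every unknown at every
node of the complete binary tree of height $n$. The root must satisfy the root
inequalities, and each leaf must satisfy all of some $\Lambda_j$. Each inner node must
satisfy the links of both sides, where for side $i$ the symbol $x'$ denotes the value
of $x$ at child $i$.
\end{definition}

The links are named for the way they bound the probability $2^{-x'}$.

\begin{lemma}\label{lem:pcp}
Let $\mathcal L$ be a language in \NEXP. From a word we can compute, in polynomial
time, a tree system $\Sigma$ and a number $n\ge1$ in unary, such that $\Sigma$ has a
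solution of height $n$ if and only if the word is in $\mathcal L$.
\end{lemma}

\begin{proof}
Build the word into the states of a non-deterministic machine for $\mathcal L$, and
apply the usual reduction to Post's correspondence problem \cite[Section~5.2]{sipser}.
That reduction has tiles for each transition, so it applies equally to
non-deterministic machines. It gives polynomially many pairs of words
$(\mathsf p_j,\mathsf q_j)$ over an alphabet $\{1,\dots,B\}$ of polynomial size, with
$B\ge2$. As the initial tape is empty, their lengths are bounded by a constant $l$. If
the machine does not accept there is no match, and an accepting run of length $t$
gives a match with $O(t^2)$ pairs.

Choose $n$, polynomial in the length of the word, so that $N=2^n$ pairs suffice. Add a
pair of empty words for padding. We must decide whether some sequence of exactly $N$
pairs spells the same nonempty word on both sides.

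Let $\num(\mathsf p)$ be the number written $\mathsf p$ in base $B$ with digits
$1,\dots,B$. This map is injective, and sends only the empty word to $0$. Define
$$A_j(x,y,u)=\big(B^{|\mathsf p_j|}x+\num(\mathsf p_j)u,\ \
B^{|\mathsf q_j|}y+\num(\mathsf q_j)u,\ \ u\big).$$
For the maximum norm, these maps have operator norm at most $G=3B^l$. Put $C=8G^2$.

The unknowns are a tolerance $e$, and $x_a,y_a,u_a,z_a$ for $a=0,1,2$. The three
indices refer to the start, middle and end of an interval of time. Let
$\mathbf v_a=(x_a,y_a,u_a)$. Write $g\approx h$ for the two inequalities $g+e>h$ and
$h+e>g$, and apply this to vectors coordinatewise. The system is:
$$\begin{array}{ll}
\text{side }i:&\mathbf v_0'\approx\mathbf v_i,\quad \mathbf v_2'\approx\mathbf v_{i+1},\quad
 e>e',\quad z_0'>z_i,\quad z_{i+1}>z_2';\\[2pt]
\Lambda_j:&\mathbf v_2\approx A_j\mathbf v_0,\quad z_2>Cz_0;\\[2pt]
\text{root}:&e>x_0,\quad e>y_0,\quad x_2\approx y_2,\quad 2x_2>u_0,\quad z_0>e,\quad u_0>z_2 .
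\end{array}$$

Suppose there is a match with $N$ pairs. Let $e=k+1$ at height $k$. Start with
$z_0=n+2$ at the root, and choose the other $z$-values in a left-to-right traversal,
each large enough for the inequality that bounds it from below. Choose $U$ greater
than the root's $z_2$. Apply the maps of the match in turn to $(0,0,U)$, and give each
node the vectors reached at the start, middle and end of its interval. (The middle
unknowns of a leaf are arbitrary.) This is a solution.

Conversely, take a solution, and let $\varepsilon$ and $U$ be the root's values of $e$
and $u_0$. Then $e\le\varepsilon$ at every node. By induction, $z_2>C^{2^k}z_0$ at
height $k$. Hence $U>C^N\varepsilon$.

Let $V_0$ and $V_N$ be the root's $\mathbf v_0$ and $\mathbf v_2$. For $0<t<N$, let
$V_t$ be $\mathbf v_1$ at the last common ancestor of leaves $t$ and $t+1$. The vectors
$\mathbf v_0,\mathbf v_2$ of leaf $t$ are within $n\varepsilon$ of $V_{t-1},V_t$. If
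that leaf satisfies $\Lambda_{j_t}$, then
$$\|V_t-A_{j_t}V_{t-1}\|\le(n+1+Gn)\varepsilon\le2Gn\varepsilon .$$
Also $\|V_0-(0,0,U)\|\le\varepsilon$. Let $\mathsf p,\mathsf q$ be the two words spelled
by $j_1,\dots,j_N$. Summing the errors gives
$$\|V_N-U\cdot(\num(\mathsf p),\num(\mathsf q),1)\|
\le4nG^{N+1}\varepsilon\le C^N\varepsilon/4<U/4 .$$
As $x_2\approx y_2$ at the root and $\varepsilon<U/4$, the integers $\num(\mathsf p)$ and
$\num(\mathsf q)$ differ by less than $1$. So $\mathsf p=\mathsf q$. As $2x_2>U$, this
word is nonempty.\qed
\end{proof}

\subsection{Testing comparisons}

The example compared quantities at two different worlds. We need to compare several
pairs of formulae at one world, in a model that may have any number of successors. We
do this from a preceding world, by weighting each successor with the product of all the
right-hand sides.

Fix a tree system $\Sigma$, and regard its unknowns as variables of \mac. Take new
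\emph{control variables} $b,c,d_1,\dots,d_{m-1}$, and write $c_0=\lnot c$ and $c_1=c$.
Take further new variables $p$ and $r$, and $r_\iota,s_\iota$ for every lower link
$\iota$ of either side. Successors where $b$ holds will be the children of a node, and
$c$ will give their side. The other successors hold reference values. Put
\begin{align*}
\lo(\gamma,\delta)&=\cond{b}{\ite{b}{\gamma}{\delta}},&
\chi&=\lnot\cond{\bot}{\textstyle\bigvee_d(d\land\lnot d)},\\
\hi(\gamma,\delta)&=\cond{\lnot b}{\ite{b}{\gamma}{\delta}},&
L_\iota&=\cond{s_\iota}{\lnot b\land r_\iota},
\end{align*}
where $d$ ranges over the control variables. Call a world \emph{crisp} if each control
variable has probability $0$ or $1$ there. Then $\chi$ has expectation $0$ if all
successors are crisp, and $1$ otherwise.

A \emph{comparison} is a pair of formulae, written $\sigma<\tau$. For a list $\Gamma$ of
comparisons $\sigma_j<\tau_j$, define
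$$T=T(\Gamma)=\bigwedge_{x\in R}x\land\bigwedge_j\tau_j,\qquad
S=S(\Gamma)=\bigvee_j(\sigma_j\land T/\tau_j).$$
Here $T/\tau_j$ is $T$ with that one conjunct omitted, and $T/x$ is defined likewise. A
world $v$ \emph{satisfies} $\Gamma$ if it is crisp, $P_v(x)>0$ for all $x\in R$, and
$P_v(\sigma_j)<P_v(\tau_j)$ for all $j$. Any crisp world with $P_v(S)<P_v(T)$ satisfies
$\Gamma$, since then $P_v(T)>0$ and every disjunct of $S$ is less likely than $T$.

The \emph{penalty} $\Phi(\Gamma)$ is the disjunction of
$$\chi,\qquad\lo(S,r),\qquad\hi(c_0\land T,r),\qquad\hi(c_1\land T,r),$$
and, for every lower link $\iota$ of side $i$ with primed unknown $x'$, of
$$\lo(c_i\land T/x,\ r_\iota),\qquad\hi(c_i\land T,\ r_\iota\land s_\iota).$$
Each left-hand side $\sigma_j$ is used only once in $\Phi(\Gamma)$.

\begin{lemma}\label{lem:sample}
Suppose $P_w(\Phi(\Gamma))<1/4$ and $i\in\{0,1\}$. There is a distribution $\mu$ on crisp
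successors $v$ of $w$ with $P_v(T)>0$, such that:
\begin{enumerate}
\item $\mathbb E_\mu[P_v(S)/P_v(T)]<1/9$;
\item $\mathbb E_\mu[P_v(x)]=P_w(\cond{x}{b\land c_i\land T})$ for every $x\in R$;
\item $P_w(L_\iota)\cdot\mathbb E_\mu[1/P_v(x)]\le1$ for every lower link $\iota$ of side
$i$ with primed unknown $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every disjunct of the penalty has expectation below $1/4$. In particular, all successors
are crisp. It follows that
\begin{align*}
P_w(\lo(\gamma,\delta))<1/4&\quad\text{implies}\quad 3E_w(b\land\gamma)<E_w(\lnot b\land\delta),\\
P_w(\hi(\gamma,\delta))<1/4&\quad\text{implies}\quad 3E_w(\lnot b\land\delta)<E_w(b\land\gamma).
\end{align*}
A zero denominator is excluded in both cases, because it would give expectation $1$.

Let $Z=E_w(b\land c_i\land T)$. The tests involving $r$ give $9E_w(b\land S)<Z$. So $Z>0$,
and we may put $\mu(v)=\pi(w,v)P_v(b\land c_i\land T)/Z$. The mean in the first claim is at
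most $E_w(b\land S)/Z<1/9$. The second claim is the definition of the conditional.

For the third, the tests for $\iota$ give
$$E_w(b\land c_i\land T/x)<E_w(\lnot b\land r_\iota),\qquad
E_w(\lnot b\land r_\iota\land s_\iota)<Z .$$
Hence
$$P_w(L_\iota)\cdot\mathbb E_\mu[1/P_v(x)]\le
\frac{E_w(\lnot b\land r_\iota\land s_\iota)}{E_w(\lnot b\land r_\iota)}\cdot
\frac{E_w(b\land c_i\land T/x)}{Z}\le1,$$
as required.\qed
\end{proof}

\subsection{The translation}

For a form $g$, let $[g]$ be the conjunction of its summands, with $[0]=\top$. If each
unknown stands for minus the logarithm of its probability, then $g>h$ says that $[g]$ is
less likely than $[h]$. Let $\ell$ be the total number of links, and let $\kappa$ be the
conjunction of $\ell$ copies of $p\land\lnot p$. Its expectation is at most
$4^{-\ell}\le1/(4\ell)$.

Pad the lists $\Lambda_j$ to the same length by repetition, and let $g_{ja}>h_{ja}$ be
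entry $a$ of $\Lambda_j$. The list $\Gamma_0$ has one comparison for each $a$. Its left-hand
side is
$$\ite{d_1}{[g_{1a}]}{\ite{d_2}{[g_{2a}]}{\cdots[g_{ma}]}},$$
and its right-hand side is formed in the same way from the $h_{ja}$. At a crisp world all
these formulae select the same $j$. The list $\Gamma_{k+1}$ consists of:
\begin{itemize}
\item $\Phi(\Gamma_k)<\kappa$;
\item $\cond{x}{b\land c_i\land T(\Gamma_k)}\land[h]<\kappa\land[g]$, for every upper link
$x'+h>g$ of side $i$;
\item $[g]<\kappa\land L_\iota\land[h]$, for every lower link $\iota$ of the form $g>x'+h$.
\end{itemize}
Finally, let $\Gamma_n^*$ be $\Gamma_n$ together with $[g]<\kappa\land[h]$ for every root
inequality $g>h$, and put
$$\theta_n=\lnot\Phi(\Gamma^*_n).$$

The right-hand sides in $\Gamma_k$ are the same for all $k\ge1$, and so is $T(\Gamma_k)$.
(This is the reason for introducing $L_\iota$.) Each penalty therefore contains the previous
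one once, together with a part whose size is polynomial in $|\Sigma|$. So $\theta_n$ has size
$n\cdot|\Sigma|^{O(1)}$, and can be written down in polynomial time.

\begin{lemma}\label{lem:sound}
If $P_w(\theta_n)>3/4$, then $\Sigma$ has a solution of height $n$ in which $g>h+1$ for every
root inequality $g>h$. Every number in this solution is $-\log f_v(x)$ for some world $v$ of
$P$ and some $x\in R$.
\end{lemma}

\begin{proof}
By the first claim of Lemma~\ref{lem:sample}, some successor of $w$ satisfies $\Gamma_n^*$. We
take it as the root.

Suppose that a world $u$ satisfies $\Gamma_{k+1}$, and let $i\in\{0,1\}$. Since
$P_u(\Phi(\Gamma_k))<1/4$, Lemma~\ref{lem:sample} gives a distribution $\mu$ on successors $v$
of $u$. To each link of side $i$ associate the ratio
$$\frac{P_v(x)P_u([h])}{P_u([g])}\ \text{ if it is upper},\qquad
\frac{P_u([g])}{P_v(x)P_u([h])}\ \text{ if it is lower}.$$
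By the second and third claims of the lemma, and the comparisons of $\Gamma_{k+1}$, each ratio
has mean below $P_u(\kappa)$. Add these ratios to $P_v(S(\Gamma_k))/P_v(T(\Gamma_k))$. The sum
has mean below $1/4+1/9$, so at some $v$ all its terms are below $1$. This world satisfies
$\Gamma_k$, and we take it as child $i$ of $u$.

Continue down to height $0$, and assign $-\log f_v(x)$ to $x$ at a node labelled by $v$. The
links hold because their ratios are below $1$. The leaf conditions follow from $\Gamma_0$. The
root inequalities hold with the stated margin because $\kappa$ has expectation at most
$1/4$.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Sigma$ has a solution of height $n$, then $\val(\theta_n)=1$.
\end{lemma}

\begin{proof}
We build models depending on a parameter $\lambda\to\infty$. Take two copies of the tree, and
make their roots children $0$ and $1$ of a new top world. If $x$ has value $a$ at a node, give
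it probability $2^{-\lambda a}$ there. At every node put $b=1$ and $p=1/2$, and let $c$ record
its side. At each leaf let the $d_j$ select a list that the leaf satisfies. Give the top world
and every inner node a third successor, its \emph{reference world}. Probabilities that we do not
specify are $0$.

Working upwards, we arrange that at each node of height $k$, every comparison $\sigma<\tau$ of
$\Gamma_k$ has a positive right-hand side and a ratio $\sigma/\tau$ tending to $0$. This holds at
the leaves, where the ratios have the form $2^{-\lambda(g-h)}$ with $g>h$. The additional
comparisons of $\Gamma_n^*$ have the same property at the two roots.

Let $w$ have children $v_0,v_1$ at which this has been arranged for a list $\Gamma$. Put
$$T_i=P_{v_i}(T),\qquad t=\frac{T_0T_1}{\lambda^2},\qquad
\eta=\frac1\lambda+\frac{P_{v_0}(S)}{T_0}+\frac{P_{v_1}(S)}{T_1}.$$
Then $t>0$ and $\eta\to0$. Set $\pi(w,v_i)=t/T_i$. The reference world gets the remaining weight,
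which is at least $1/2$ for $\lambda\ge2$. At that world put
$$r=t\sqrt\eta,\qquad r_\iota=\frac{\lambda t}{P_{v_i}(x)},\qquad
s_\iota=\frac{P_{v_i}(x)}{\lambda^2},$$
where $\iota$ is a lower link of side $i$ with primed unknown $x'$. As $T_i\le P_{v_i}(x)$, these
numbers lie in $(0,1]$ for large $\lambda$. We now have
$$E_w(b\land c_i\land T)=t,\qquad E_w(b\land S)\le t\eta,\qquad
E_w(b\land c_i\land T/x)=t/P_{v_i}(x).$$
So the tests involving $r$ have expectation at most $2\sqrt\eta$, and those involving $r_\iota$ at
most $2/\lambda$. Also $P_w(\chi)=0$. Hence $P_w(\Phi(\Gamma))\to0$. If $w$ is the top world, this
proves the lemma.

Otherwise $\Gamma=\Gamma_k$, and we check $\Gamma_{k+1}$ at $w$. Its first ratio tends to $0$
because $P_w(\kappa)=4^{-\ell}$. For the others, note that
$$P_w(\cond{x}{b\land c_i\land T})=P_{v_i}(x),\qquad P_w(L_\iota)=P_{v_i}(x)/\lambda^2 .$$
So a link that holds with margin $a>0$ gives a ratio of at most $4^\ell\lambda^22^{-\lambda a}$,
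which tends to $0$.\qed
\end{proof}

To treat common prior models we let two agents alternate. Form $\theta'_n$ like $\theta_n$, using
agent $k\bmod2$ for the new conditionals in $\Phi(\Gamma_k)$ and in the link comparisons of
$\Gamma_{k+1}$, and agent $n\bmod 2$ for those in $\Phi(\Gamma_n^*)$.

\begin{lemma}\label{lem:prior}
Lemma~\ref{lem:sound} also holds for $\theta_n'$. If $\Sigma$ has a solution of height $n$, then
$\theta_n'$ has expectations arbitrarily close to $1$ in common prior models.
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem:sound} is unchanged. For the second claim, fix a model from
Lemma~\ref{lem:complete} and a small $\zeta>0$. For each world $w$ with successors, let $w$ and its
three successors form a cell of the agent used at $w$. Within this cell give $w$ weight $\zeta$, and
multiply the old weights by $1-\zeta$. As the agents alternate, the cells of each agent are disjoint.
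Complete the partitions with singletons. The model is a tree, so a positive prior with these ratios
can be chosen from the top down.

Let $\zeta\to0$. We claim, by induction on height, that the expectations used in
Lemma~\ref{lem:complete} tend to their old values. Every world is crisp, so $\chi$ still has
expectation $0$. In any other conditional at $w$, the world $w$ contributes at most $\zeta$ to the
numerator and the denominator. The contributions of the children converge by induction, and that of
the reference world depends only on its variables. The old denominator is positive, so the quotient
converges.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\mathcal L$ be in \NEXP. From a word and a number $k\ge1$ in unary we can compute, in polynomial
time, a one-agent formula whose value is $1$ if the word is in $\mathcal L$, and at most $2^{-k}$
otherwise. With two agents, the same holds when the supremum is taken over any class of models that
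includes the common prior models.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pcp}, \ref{lem:sound} and~\ref{lem:complete}, $\val(\theta_n)$ is $1$ in the first
case and at most $3/4$ in the second. Take the conjunction of $3k$ copies, and note that
$(3/4)^3<1/2$. For two agents use Lemma~\ref{lem:prior}.\qed
\end{proof}

By a \emph{proof system} we mean any notion of proof that can be checked in polynomial time.

\begin{corollary}\label{cor:proofs}
Deciding $\alpha\preceq\beta$ is \coNEXP-hard. For every sound and complete proof system for $\preceq$
there is a constant $c>0$ such that, for infinitely many $n$, some valid inequality of size $n$ has no
proof of length at most $2^{n^c}$.
\end{corollary}

\begin{proof}
For a new variable $q$, the least expectation of $q\lor\lnot q$ is $3/4$. So
$\theta_n\preceq q\lor\lnot q$ if and only if $\val(\theta_n)\le3/4$. This gives hardness. If the second
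claim failed for some system, guessing proofs would give $\coNEXP\subseteq\NTIME(2^n)$. Taking
complements, $\NEXP\subseteq\textsf{co}\NTIME(2^n)\subseteq\coNEXP\subseteq\NTIME(2^n)$. This contradicts
the non-deterministic time hierarchy theorem \cite{sfm}.\qed
\end{proof}

\begin{theorem}\label{thm:tiny}
There are one-agent formulae $\alpha_n$ of size $O(n)$, over a fixed set of variables, such that
$\val(\alpha_n)=1$, and whenever $P_w(\alpha_n)>3/4$ there are a world $v$ and a variable $x$ with
$0<f_v(x)<2^{-2^{2^n}}$.
\end{theorem}

\begin{proof}
Use the unknowns $z_0,z_1,z_2$ with their links from Lemma~\ref{lem:pcp}, the leaf inequality
$z_2>2z_0$, and the root inequality $z_0>0$. This fixed system has solutions of every height. Let
$\alpha_n$ be its translation $\theta_n$. In the solution given by Lemma~\ref{lem:sound} the root has
$z_0>1$, and hence $z_2>2^{2^n}$.\qed
\end{proof}

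\section{Upper bounds for estimates and equations}

We now show that these bounds are tight, and identify two problems that remain in \PSPACE. In this
section models are unconstrained, and there may be any number of agents. The first step is a small model
argument of the kind used in \cite{fh}.

\begin{lemma}\label{lem:tree}
Every expectation taken by $\alpha$ is also taken at the root of a tree model with depth at most
$|\alpha|$, at most $3|\alpha|$ successors per world, and $2^{O(|\alpha|)}$ worlds. The expectations of all
subformulae outside the scope of conditionals can be preserved at the same time.
\end{lemma}

\begin{proof}
Let $m_d$ count the conditionals of $\alpha$ that lie inside exactly $d$ others. Unravel the model. At a
world of depth $d$ we need only preserve the numerators and denominators of these $m_d$ conditionals.
Suppose $m\ge1$ of them belong to agent $i$, and that this agent's distribution is not zero. The $2m$
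numbers form the mean of a bounded random vector, so they lie in the convex hull of its values. By
Carath\'eodory's theorem, $2m+1\le3m$ reweighted successors suffice. Repeating this from the root down
leaves at most $3m_d$ successors at depth $d$. As $\sum_dm_d\le|\alpha|$ and $3m_d\le3^{m_d}$, the bounds
follow.\qed
\end{proof}

A \emph{shape} is a tree with the branching bounds of this proof, with edges labelled by agents, together
with a record of whether each variable is $0$, $1$ or strictly between at each world. We parametrise the
models of one shape by arbitrary positive reals. Each edge has a weight, which need not be normalised since
the normalisation cancels in a conditional. Each intermediate probability is written $a/(a+a')$.

Writing $\bar\beta$ for $1-\beta$, we can compute every expectation and its complement without subtraction:
$$\overline{a/(a+a')}=\frac{a'}{a+a'},\qquad
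\overline{\ite{\beta}{\gamma}{\delta}}=\beta\bar\gamma+\bar\beta\bar\delta,\qquad
\overline{\cond{\beta}{\gamma}}=\frac{\sum\pi\,\bar\beta\,\gamma}{\sum\pi\,\gamma}.$$
The shape determines which quantities are zero, and hence which conditionals are vacuous. After simplifying
these away we have the \emph{circuit} of the shape. It uses the parameters, the constant $1$, and binary gates
$+,\times,/$, and all its gates are positive. Its size is $2^{O(|\alpha|)}$. Its depth is $O(|\alpha|)$,
because a conditional at depth $d$ contributes $O(m_d)$ gates to a path.

\begin{theorem}\label{thm:upper}
The estimation problem is \NEXP-complete, and so is deciding whether $\val(\alpha)=1$. Moreover, for fixed
$\rho<\rho'$, if $\val(\alpha)\ge\rho'$ then $\alpha$ has expectation above $\rho$ in a finite model whose
positive probabilities are all at least $2^{-2^{2^{O(|\alpha|)}}}$.
\end{theorem}

\begin{proof}
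Hardness is Theorem~\ref{thm:hard}. For membership, guess a shape. We approximate each number $v$ in its
circuit by an integer close to $\delta^{-1}\log v$, where $\delta^{-1}$ is a positive integer chosen below.

For integers $d\ge0$, let $\psi(d)$ be an integer within $1$ of $\delta^{-1}\log(1+2^{-\delta d})$. We may take
$\psi(d)=0$ for $d\ge2\delta^{-2}$, and tabulate the other values in time polynomial in $\delta^{-1}$. A
\emph{labelling} gives arbitrary integers to the parameters, and $0$ to the constant $1$. A gate whose arguments
have labels $a,a'$ gets
$$a+a',\qquad a-a',\qquad\text{or}\qquad\max(a,a')+\psi(|a-a'|),$$
according as it is $\times$, $/$ or $+$.

The function $\delta^{-1}\log(2^{\delta a}+2^{\delta a'})$ is $1$-Lipschitz for the maximum norm. So if each
parameter's label has error at most $1$, a gate of depth $d$ has error at most $2^d$. All errors are thus at most
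some $\Delta=2^{O(|\alpha|)}$. Every model of the shape is approximated in this way by a labelling, and every
labelling approximates a model.

For each addition gate, guess which argument is larger, and guess either their difference or that it is at least
$2\delta^{-2}$. The labellings consistent with these guesses are the integer solutions of a linear system, of size
polynomial in $2^{|\alpha|}$ and $\delta^{-1}$. A solvable system of integer linear inequalities has a solution
whose bit length is polynomial in the size of the system \cite{papa}.

For estimation, put $\varepsilon=\rho'-\rho$ and $\bar\rho=(\rho+\rho')/2$, and let
$\delta^{-1}=\lceil10(\Delta+1)/\varepsilon\rceil$. Reject if $\alpha$ is zero on the shape. Otherwise require the
label of $\alpha$ at the root to be at least a fixed integer within $1$ of $\delta^{-1}\log\bar\rho$, and guess a
solution. This takes non-deterministic exponential time.

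A solution gives a model with expectation at least $\bar\rho\,2^{-\varepsilon/10}>\rho$. Conversely, if
$\val(\alpha)\ge\rho'$, some tree model has expectation at least $\rho'-\varepsilon/10$. Its labelling is a solution,
since
$$\log\frac{\rho'-\varepsilon/10}{\bar\rho}\ge\log(1+2\varepsilon/5)\ge2\varepsilon/5>\delta(\Delta+1).$$
For fixed $\rho,\rho'$, the labels of a short solution have absolute value at most $2^{2^{O(|\alpha|)}}$. This gives
the claimed bound on probabilities.

Finally, there are finitely many shapes and guesses. So $\val(\alpha)=1$ exactly when, for one of them, the
complement of $\alpha$ at the root is either identically zero or has labels that are unbounded below. Here we may use
$\delta=1$. Unboundedness is checked by guessing one integer solution and testing the linear relaxation for
unboundedness.\qed
\end{proof}

\begin{theorem}\label{thm:pspace}
Deciding $\alpha\cong\beta$ is \PSPACE-complete. The estimation problem is in \PSPACE\ for formulae in which every
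conditional has the form $E_i\gamma$ or $\Box_i\gamma$.
\end{theorem}

\begin{proof}
Let $n=|\alpha\land\beta|$, and consider a shape for $\alpha\land\beta$. Represent each gate by an unreduced fraction
of polynomials in the parameters. Let $Q$ be the cross-multiplied difference of the fractions for $\alpha$ and $\beta$
at the root. By Lemma~\ref{lem:tree}, the formulae are inequivalent exactly when $Q\ne0$ for some shape.

The degree of $Q$ is $2^{O(n)}$. So if $Q\ne0$, it is non-zero at a point whose coordinates are positive integers of
$O(n)$ bits. Its value there has $2^{O(n)}$ bits, and is therefore non-zero modulo some number of $O(n)$ bits. Guess this
modulus. Then guess the shape and the point during a depth-first traversal, computing numerators and denominators modulo
it, and recording separately which expectations are $0$ or $1$. Accept if the residue of $Q$ is non-zero. Only one branch
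and its partial sums are stored, so Savitch's theorem \cite{savitch} gives membership in \PSPACE.

For hardness, let $\phi$ be a formula of $K$ with modal depth $d$, read in \mac\ through the abbreviations. Consider
$$\lnot\Box\lnot\phi\ \land\ \bigwedge_{j=1}^{d+1}\Box^j\bigwedge_x(x\lor\lnot x),$$
where $x$ ranges over the variables of $\phi$. The second conjunct is non-zero exactly when these variables are $0$ or $1$
at all worlds reached in $1$ to $d+1$ steps. In that case $\phi$ has its Boolean meaning at the successors. So the formula
is equivalent to $\bot$ exactly when $\phi$ is unsatisfiable, which is \PSPACE-hard to decide \cite{ladner}.

For the second claim, choose $j$ of polynomial size with $9|\alpha|^22^{-j}<(\rho'-\rho)/3$. In a tree model, round the
probabilities of variables to multiples of $2^{-j}$ without changing the shape. In each distribution, round up all weights
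but a largest one, which takes the remainder and stays positive. The formulae $\Box_i\gamma$ depend only on the shape, and
so are unchanged. By induction, any subformula $\gamma$ changes by at most $6|\alpha||\gamma|2^{-j}$. In the rounded model
all expectations are multiples of $2^{-j|\alpha|}$. We can therefore guess such a model depth-first, evaluate it exactly in
polynomial space, and accept if the result is at least $(\rho+\rho')/2$.\qed
\end{proof}

\section{Admissible rules}

In this section all formulae belong to \ac. The expectation of $\alpha$ is then an integer polynomial $\hat\alpha$ in its
variables, and substitution of formulae is composition of polynomials. A rule ``from $\alpha\simeq\beta$ infer
$\gamma\simeq\delta$'' is \emph{admissible} if every substitution that makes the premise valid also makes the conclusion
valid. These are the rules that may be added to a complete calculus without changing its theorems.

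We will encode Diophantine equations in rules. The obstacle is that formulae take values in $[0,1]$, so the integers must be
represented by polynomials with a uniform bound.

\begin{lemma}\label{lem:bern}
Let $g\in\mathbb Z[x]$ satisfy $|g|\le M$ on $[0,1]$, for an integer $M$. Then $g=\sum_{j=0}^M(\hat\alpha_j-\hat\beta_j)$
for some formulae $\alpha_j,\beta_j$ in the variable $x$.
\end{lemma}

\begin{proof}
For $d\ge\deg g$, write $g=\sum_ka_kx^k(1-x)^{d-k}$ with integers $a_k$. For the monomial $x^e$ we have
$$\frac{a_k}{\binom dk}=\frac{k(k-1)\cdots(k-e+1)}{d(d-1)\cdots(d-e+1)},$$
and the difference between this and $(k/d)^e$ tends to $0$ uniformly in $k$. So for our $g$ and large $d$, we have
$|a_k|\le(M+1)\binom dk$. Write $a_k$ as a sum of $M+1$ differences of integers in $[0,\binom dk]$.

It remains to realise a polynomial $\sum_kb_kx^k(1-x)^{d-k}$ with integers $0\le b_k\le\binom dk$. For this, sample $x$
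exactly $d$ times, and accept $b_k$ of the outcomes with $k$ successes.\qed
\end{proof}

The next lemma is Denef's argument \cite{denef}. We include the proof because we need it for an arbitrary non-constant
polynomial.

\begin{lemma}\label{lem:pell}
Let $z$ be a non-constant integer polynomial in any number of variables. If integer polynomials $X,Y$ satisfy
$X^2-(z^2-1)Y^2=1$, then both are congruent to integers modulo $z-1$. For each integer $a$ there is a solution in
$\mathbb Z[z]$ with $Y\equiv a$.
\end{lemma}

\begin{proof}
We use induction on $\deg Y$. If $Y=0$ then $X=\pm1$. Otherwise, the factors in $(X+zY)(X-zY)=1-Y^2$ differ by $2zY$. So one
has degree greater than $\deg Y$, and the other is zero or has degree less than $\deg Y$. After changing the sign of $Y$ if
necessary, the smaller one is $X-zY$. Then $X'=zX-(z^2-1)Y$ and $Y'=zY-X$ form a smaller solution. Modulo $z-1$ we have
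$X\equiv X'$ and $Y\equiv X'+Y'$, which proves the first claim.

For the second, define $X,Y$ by $X+Y\sqrt{z^2-1}=(z+\sqrt{z^2-1})^a$. Induction on $|a|$ gives $X\equiv1$ and
$Y\equiv a$.\qed
\end{proof}

\begin{theorem}\label{thm:adm}
Admissibility in \ac\ is $\Pi^0_1$-complete, even for rules with one premise and the conclusion $x\land\lnot x\simeq\bot$.
Hence no recursively enumerable set of admissible rules derives all admissible rules.
\end{theorem}

\begin{proof}
Equivalence is decidable, so a substitution that refutes admissibility can be found by search. For hardness we use the fact
that the existence of an integer zero of $D\in\mathbb Z[y_1,\dots,y_k]$ is $\Sigma^0_1$-complete \cite{mat}. Put $z=x(1-x)$,
and consider the equations
\begin{equation}\label{eq:pell}
X_i^2-(z^2-1)Y_i^2=1\quad(1\le i\le k),\qquad D(Y_1,\dots,Y_k)=(1-z)H .
\end{equation}
Compute an integer $M\ge2$ with $2|D|\le M$ on $[-2,2]^k$. Replace each of $X_i,Y_i,H$ by a sum of $M+1$ differences of new
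variables. Let $Q$ be the sum of the squared differences between the two sides of the resulting equations.

Write $Q=Q^+-Q^-$, where each part is a sum of at most $2^K$ monomials, with repetitions and with $K\ge1$. There are formulae
$\alpha^\pm$ with polynomials $z^KQ^\pm$. To obtain them, sample $x$ exactly $2K$ times, and assign the monomials to distinct
outcomes with $K$ successes. On these outcomes continue with the corresponding conjunction, and on all others return $\bot$.
Our rule is
$$\text{from }\ \alpha^+\simeq\alpha^-\ \text{ infer }\ x\land\lnot x\simeq\bot .$$

Suppose a substitution makes the premise valid and the conclusion invalid. Then $z$ becomes a non-zero integer polynomial. It
takes values in $[0,1/4]$ on the unit cube, so it is not constant. The premise gives $Q=0$, and hence (\ref{eq:pell}). By
Lemma~\ref{lem:pell}, each $Y_i$ is congruent to an integer $a_i$. The integer $D(a_1,\dots,a_k)$ is then divisible by the
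non-constant polynomial $z-1$, and so is zero.

Conversely, suppose $D$ has an integer zero. Lemma~\ref{lem:pell} gives a solution of (\ref{eq:pell}) in $\mathbb Z[x]$. On
$[0,1]$ we have $0\le z\le1/4$ and $X_i^2+(1-z^2)Y_i^2=1$. So $|X_i|,|Y_i|\le2$ and $|H|\le M$, however large the zero is.
Lemma~\ref{lem:bern} supplies formulae for the new variables. This substitution leaves $x$ fixed, so it makes the premise valid
and the conclusion invalid.

Thus the rule is admissible exactly when $D$ has no integer zero. The last claim follows because the rules derivable from a
recursively enumerable set are recursively enumerable.\qed
\end{proof}

\section{Conclusion}

The modal aleatoric calculus has the complexity of $K$ as long as we ask only for equations. Even the roughest estimate of how
likely a formula can be is \NEXP-complete, because conditioning lets the exponents of very small probabilities carry a
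computation. Any complete calculus of inequalities must therefore have long proofs, and already in the non-modal calculus the
admissible rules cannot be effectively listed. We have not determined the exact complexity of $\preceq$, where no gap is promised,
or whether admissibility remains undecidable when modal formulae may be substituted.

\end{document}
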